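# GMRES for the Planar Oseen Problem at Small Viscosity: The Exponents 8/7 and 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithms, how the worst-case number of GMRES iterations for the two-dimensional Oseen problem grows as the viscosity $\nu$ tends to zero. We use the classical block-diagonal and block-triangular preconditioners, with exact velocity solves and a symmetric pressure block that is spectrally equivalent to the scaled mass matrix. Residuals are measured in the natural weighted norms. The discretization is a stable conforming pair, such as Taylor–Hood, on a quasi-uniform mesh. Field-of-values analysis gives $O(\nu^{-2})$ iterations. We prove, uniformly in the mesh size, the bound $O((\nu^{-1}\log\nu^{-1})^{8/7})$ for divergence-free $W^{3,\infty}$ winds that vanish on the boundary, and $O(\nu^{-4/3})$ for all divergence-free Lipschitz winds. On sufficiently fine meshes, both exponents are attained by fixed winds and suitably chosen pressure blocks arbitrarily close to the scaled mass matrix. The upper bounds rest on a new GMRES estimate for matrices whose field of values lies in the closed right half-plane and may contain the origin.

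**Keywords.** GMRES convergence; Oseen problem; small viscosity; block preconditioner; field of values; singular values

## 1. Introduction

The field of values is the standard tool for proving that preconditioned GMRES [16] converges at a mesh-independent rate. We use the following notation.

**Definition 1.1.** Let $A$ be a nonsingular matrix acting on an inner product space. Its field of values (FOV) is $W(A)=\{(A\mathbf x,\mathbf x):\|\mathbf x\|=1\}$, with $\mathbf x$ complex. Let $\mathbf P_j$ be the set of polynomials of degree at most $j$ with $p(0)=1$. The worst-case GMRES residual and iteration count are
$$
\mathcal E_j(A)=\max_{\|\mathbf r\|=1}\ \min_{p\in\mathbf P_j}\|p(A)\mathbf r\|,\qquad m(\epsilon)=\min\{j:\mathcal E_j(A)\le\epsilon\},
$$
where $\mathbf r$ is real if $A$ is real.

We are interested in the Oseen equations
$$
-\nu\Delta\mathbf u+\mathbf b\cdot\nabla\mathbf u+\nabla q=\mathbf f,\qquad \operatorname{div}\mathbf u=0,
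$$
with Dirichlet conditions on a bounded Lipschitz domain $\Omega\subset\mathbb R^2$. Put $R=1/\nu$. Discretizing and scaling as in [2] gives
$$
K=\begin{bmatrix}F&B^T\\B&0\end{bmatrix},\qquad F=H_1+RN,
$$
where $H_1$ is the vector Laplacian and $N$ is the skew-symmetric convection matrix. The preconditioners are
$$
M_D=\begin{bmatrix}F&0\\0&H_2\end{bmatrix},\qquad
M_U=\begin{bmatrix}F&B^T\\0&sH_2\end{bmatrix},\qquad
M_L=\begin{bmatrix}F&0\\B&sH_2\end{bmatrix}.\tag{1}
$$
Here $s=\pm1$, and $H_2$ is symmetric and spectrally equivalent to the pressure mass matrix $M_p$. With $H=\operatorname{diag}(H_1,H_2)$, we run GMRES in the $H$-norm for left preconditioning and in the $H^{-1}$-norm for right preconditioning.

These preconditioners go back to Elman and Silvester [7], who obtained mesh-independent eigenvalue bounds. FOV bounds for triangular preconditioners are due to Klawonn and Starke [12] and to Loghin and Wathen [14]. The FOV of the preconditioned Schur complement can come within $O(\nu^2)$ of the origin. To our knowledge, the best resulting estimate is $m(\epsilon)=O(\nu^{-2}\log(1/\epsilon))$; see [10, Theorem 4.3] for a recent version. The counts observed in experiments grow roughly like $\nu^{-1}$ [6, 7].

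Chen and Greif [2] allow the origin to lie in the FOV. Following Crouzeix and Greenbaum [3], they remove from it a disk whose radius is the smallest singular value. Their analysis covers $M_D$, but it needs a large viscosity, and they point to small viscosity as its limitation.

In this paper we treat small viscosity by taking all the small singular values into account. For a fixed tolerance $\epsilon\le1/2$, and for finite elements satisfying Assumption 3.2, Theorems 3.9 and 4.4 give the following orders for $m(\epsilon)$.

| Divergence-free wind | Upper bound | Attained in an example |
|---|---|---|
| $W^{3,\infty}$, zero on $\partial\Omega$ | $R^{8/7}\log^{8/7}R$ | at least $R^{8/7}/\log R$ |
| Lipschitz | $R^{4/3}$ | at least $R^{4/3}/\log^{7/3}R$ |

The upper bounds hold for every mesh size and every admissible $H_2$. The lower bounds hold on sufficiently fine meshes, for some $H_2$ that depends on $\nu$ and lies within any prescribed relative distance of $M_p$. Thus the worst-case growth for this class of preconditioners is neither quadratic nor linear. We do not prove the lower bounds for $H_2=M_p$ itself.

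Section 2 contains the general GMRES estimate. In Section 3 we bound the singular values of the Oseen Schur complement and derive the upper bounds. The examples are constructed in Section 4, and Section 5 concludes.

## 2. GMRES Bounds When the FOV Reaches the Origin

In this section, norms and singular values refer to the inner product used by GMRES.

### 2.1 Preliminaries

We need Blechta's form of an inequality of Moret [15].

**Lemma 2.1** ([1, Lemma 4.3]). *Let $P$ be nonsingular, of order at least $n$. Then $\mathcal E_n(P)$ is at most the product of the $n$ largest singular values of $P^{-1}-I$.*

We also use two spectral set theorems, for rational functions $f$ with no poles on the set in question. If $\|A\|\le1$, then $\|f(A)\|\le\max_{|z|\le1}|f(z)|$ (von Neumann's inequality). For every $A$, we have $\|f(A)\|\le(1+\sqrt2)\max_{W(A)}|f|$ [4].

### 2.2 A Product Bound

**Theorem 2.2.** *Let $A$ be nonsingular, of order at least $n$, with singular values $\sigma_1\le\sigma_2\le\cdots$. Let $\ell\ge1$ be an integer.*

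*(i) If $\|I-A/a\|\le1$ for some $a>0$, then*
$$\mathcal E_{\ell n}(A)\le\prod_{j=1}^n\frac{4a}{\ell\sigma_j}.$$

*(ii) If $W(A)\subset\{\operatorname{Re}z\ge0\}$, then*
$$\mathcal E_{2\ell n}(A)\le\prod_{j=1}^n\frac{39\|A\|}{\ell\sigma_j}.$$

*Proof.* With $\zeta=1-z$, define
$$
\phi(z)=\frac1\ell\sum_{j=1}^{\ell}\zeta^j,\qquad \psi(z)=\sum_{j=0}^{\ell-1}\Big(1-\frac j\ell\Big)\zeta^j .
$$
Then $z\psi=1-\phi$. On $|\zeta|=1$ we have $|z\phi|\le2/\ell$ and Fejér's identity $2\operatorname{Re}\psi=1+\ell|\phi|^2$. In particular $\operatorname{Re}\psi\ge1/2$ throughout $|\zeta|\le1$.

At a point of the circle where $|\phi|\ge1/2$, we get $|\phi/\psi|\le2/(\ell|\phi|)\le4/\ell$. Where $|\phi|\le1/2$, we get $|\phi/\psi|=|z\phi|/|1-\phi|\le4/\ell$. Hence $|\phi/\psi|\le4/\ell$ on the disk $|1-z|\le1$.

For (i), scale so that $a=1$ and put $P=A\psi(A)$. Then
$$P^{-1}-I=(\phi/\psi)(A)\,A^{-1},$$
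and the first factor has norm at most $4/\ell$ by von Neumann's inequality. Since $P$ is a polynomial in $A$ of degree $\ell$ with no constant term, $\mathcal E_{\ell n}(A)\le\mathcal E_n(P)$. Now apply Lemma 2.1.

For (ii), scale so that $\|A\|=1/2$ and put $t(z)=z-z^2$. The formulas $|1-t(iy)|^2=1-y^2+y^4$ and $|1-t(e^{i\vartheta})|=|2\cos\vartheta-1|$ show that $|1-t|\le1$ on the right half of the unit disk. This set contains $W(A)$. For $P=t(A)\psi(t(A))$ we have
$$P^{-1}-I=(\phi/\psi)(t(A))\,(I-A)^{-1}A^{-1}.$$
The product of the first two factors has norm at most $8(1+\sqrt2)/\ell<39\|A\|/\ell$, and we conclude as before. ∎

### 2.3 Scope of the Bound

Taking $n=1$ and restarting gives $O(\sigma_1^{-1}\|A\|\log(1/\epsilon))$ iterations. A larger $n$ replaces $\sigma_1$ by the geometric mean of $\sigma_1,\dots,\sigma_n$, at the price of replacing $\log(1/\epsilon)$ by $n+\log(1/\epsilon)$. No information about eigenvectors is needed. Some hypothesis on the FOV is needed, as the cyclic shift shows.

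## 3. Preconditioned Oseen Matrices

Throughout, $R\ge3$. Let $\mathbf V=H_0^1(\Omega)^2$, and let $Q$ be the space of $L^2(\Omega)$ functions with mean zero. We write $\|\cdot\|_\omega$ for the $L^2(\omega)$ norm, and
$$\|f\|_{-1,\omega}=\sup\{\langle f,\varphi\rangle:\varphi\in H_0^1(\omega),\ \|\nabla\varphi\|_\omega=1\}.$$
The subscript $\omega$ is omitted when $\omega=\Omega$.

**Definition 3.1.** A *Lipschitz wind* is a divergence-free field $\mathbf b\in W^{1,\infty}(\Omega)^2$. It is a *smooth no-slip wind* if, in addition, $\mathbf b\in W^{3,\infty}(\Omega)^2$ and $\mathbf b=0$ on $\partial\Omega$.

**Assumption 3.2.** The finite-dimensional spaces $\mathbf V_h\subset\mathbf V$ and $Q_h\subset Q$, $0<h\le1$, and the symmetric matrix $H_2$ satisfy the following, with constants $C_0$ and $\kappa$ independent of $h$ and $\nu$.

1. $\dim Q_h\le C_0h^{-2}$.
2. $\operatorname{dist}(q,Q_h)\le C_0h\|\nabla q\|$ for $q\in Q\cap H^1(\Omega)$, and $\operatorname{dist}_{\mathbf V}(\mathbf v,\mathbf V_h)\to0$ as $h\to0$ for $\mathbf v\in\mathbf V$.
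3. For each $\mathbf v\in\mathbf V$ there is $I_h\mathbf v\in\mathbf V_h$ with $\operatorname{div}(\mathbf v-I_h\mathbf v)\perp Q_h$ and $\|\mathbf v-I_h\mathbf v\|+h\|\nabla I_h\mathbf v\|\le C_0h\|\nabla\mathbf v\|$.
4. $\kappa^{-1}M_p\le H_2\le\kappa M_p$.

Items 1–3 hold for Taylor–Hood elements on quasi-uniform triangulations in which every triangle has an interior vertex; see [5] for item 3.

The constants implied by $\lesssim$ and $\asymp$ may depend on $\Omega$, $\mathbf b$, $C_0$ and $\kappa$, but never on $R$, $h$ or $\epsilon$.

### 3.1 Reduction to the Schur Complement

Let $T=H_2^{-1}BF^{-1}B^T$, considered in the $H_2$-norm.

**Lemma 3.3.** *Let $A$ be $K$ preconditioned on either side by any of the matrices (1). Then*
$$\mathcal E_j(T)\lesssim\mathcal E_j(A),\qquad \mathcal E_{2j+1}(A)\lesssim\mathcal E_j(T\oplus T).$$

*Proof.* For left preconditioning put $X=F^{-1}B^T$ and $Y=H_2^{-1}B$. For right preconditioning, replace $A$ by $H^{-1}AH$, so that the $H$-norm applies, and put $X=H_1^{-1}B^T$ and $Y=H_2^{-1}BF^{-1}H_1$. In both cases $YX=T$. The weighted norms of $X$ and $Y$ are at most $\sqrt\kappa$, because $\|H_1^{1/2}F^{-1}H_1^{1/2}\|_2\le1$ and $\|\operatorname{div}\mathbf v\|\le\|\nabla\mathbf v\|$.

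In the triangular cases, multiplying out gives $I-A=EG$ with the following factors. Semicolons separate block rows.

| Preconditioner | $E$ | $G$ |
|---|---|---|
| $M_U$, left | $[-X;\,I]$ | $[-sY,\ I]$ |
| $M_U$, right | $[0;\,I]$ | $[-Y,\ I+sT]$ |
| $M_L$, left | $[-X;\,I+sT]$ | $[0,\ I]$ |
| $M_L$, right | $[-sX;\,I]$ | $[-Y,\ I]$ |

In each row $GE=I+sT$, $\|G\|\lesssim1$ and $\|Eq\|\asymp\|q\|$. For the last property in the third row, use $q=(I+sT)q-sYXq$. It follows that
$$p(A)E=Ep(-sT),\qquad p(-sA)(I-A)=Ep(T)G,$$
and these identities give the two claims.

For $M_D$ we have $A=[I,X;\,Y,0]$ and $A^2-A=\operatorname{diag}(XY,T)$. Write $p\in\mathbf P_j$ as $p_0(z^2-z)+zp_1(z^2-z)$. Then $p_0\in\mathbf P_j$, and the second block of $p(A)[0;q]$ is $p_0(T)q$. This proves the first claim. The second follows from
$$p(A^2-A)(I-A)[\mathbf u;q]=[-Xp(T)q;\ p(T)(q-Y\mathbf u)].\qquad∎$$

Reductions of this kind are well known; see [17].

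### 3.2 An Inviscid Pressure Estimate

Our next goal is to control the pressure, outside a space of small dimension, by
$$\mathbf f=\mathbf b\cdot\nabla\mathbf u+\nabla q\qquad\text{and}\qquad g=\operatorname{div}\mathbf u,$$
for arbitrary $(\mathbf u,q)\in\mathbf V\times Q$. Extend $\mathbf b$ to $\mathbb R^2$ with the same regularity. After rescaling $\mathbf b$ and $\mathbf u$, we may assume in this subsection that $|\mathbf b|\le1$.

On a bounded Lipschitz domain $\omega$, functions of mean zero satisfy the Nečas inequality $\|q\|_\omega\le C\|\nabla q\|_{-1,\omega}$ and the Poincaré inequality $\|v\|_\omega\le C\operatorname{diam}(\omega)\|\nabla v\|_\omega$. If $\omega$ is star-shaped with respect to a disk, then $C$ depends only on the ratio of $\operatorname{diam}\omega$ to the radius of that disk; see [8, Section III.3] for the first inequality.

For a disk $D=D(x,\varrho)$ with $x\in\overline\Omega$, put
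$$D^-=\Omega\cap D(x,\varrho/\Lambda),\qquad D^+=\Omega\cap D(x,\varrho/2),\qquad \beta=\sup_D|\mathbf b|.$$
Since $\Omega$ is Lipschitz, we can fix $\Lambda\ge14$ and $r_0\le1/2$ with the following property. Whenever $\varrho\le r_0$, there is a domain $\omega$ with $D^-\subset\omega\subset D^+$ that is star-shaped with respect to a disk of radius $\gtrsim\varrho$.

Given $\tau,\theta>0$, we call $D$

- *slow* if $\beta\varrho\le\tau$;
- *small* if $D\subset\Omega$ and $\varrho^2\le\tau$;
- *flat* if $\mathbf b$ is a smooth no-slip wind and $\varrho\sup_D|\nabla\mathbf b|+\varrho^2\sup_D|\nabla^2\mathbf b|\le\theta\inf_D|\mathbf b|$.

A flat disk that is not slow contains no zero of $\mathbf b$, and therefore lies in $\Omega$.

**Lemma 3.4.** *Let $\theta$ be sufficiently small, and let $D$ be slow, small or flat, with $\varrho\le r_0$. There are linear conditions on $(\mathbf u,q)$ under which*
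$$
\|q\|_{D^-}\lesssim\|\mathbf f\|_{-1,D^+}+\|g\|_{-1,D^+}+\tau\|\nabla\mathbf u\|_{D^+}+\theta\|q\|_{D^+},\tag{2}
$$
*with a constant independent of $\theta$, $\tau$ and $D$. The number of conditions is at most $C_\theta$ if $D$ is slow or small, and at most $C_\theta\sqrt{\beta\varrho/\tau}$ otherwise.*

*Proof.* *Slow disks.* Require $q$ to have mean zero on $\omega$, and let $\bar{\mathbf u}$ be the mean of $\mathbf u$ there. Since $\operatorname{div}\mathbf b=0$,
$$
\|q\|_\omega\lesssim\|\nabla q\|_{-1,\omega}\le\|\mathbf f\|_{-1,\omega}+\beta\|\mathbf u-\bar{\mathbf u}\|_\omega\lesssim\|\mathbf f\|_{-1,\omega}+\tau\|\nabla\mathbf u\|_\omega .
$$

*Interior estimate.* In the remaining cases $D\subset\Omega$. Put $r=\varrho/\Lambda$ and $D_k=D(x,kr)$, so that $D_1=D^-$ and $D_7\subset D^+$. Decompose $q=\Delta\varphi+q_0$ orthogonally in $L^2(D_2)$, with $\varphi\in H_0^2(D_2)$ and $q_0$ harmonic. Two integrations by parts give
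$$(\mathbf b\cdot\nabla\mathbf u,\nabla\varphi)=(g\mathbf b+\mathbf u\cdot\nabla\mathbf b,\nabla\varphi).$$
This near-commutation of convection and divergence also motivates the preconditioner of [11]. Consequently
$$\|\Delta\varphi\|_{D_2}^2=(q,\Delta\varphi)=-\langle\mathbf f-g\mathbf b-\mathbf u\cdot\nabla\mathbf b,\nabla\varphi\rangle .$$
Require the Taylor terms of $q_0$ at $x$ of degree less than $\log_2(1/\theta)$ to vanish. Then $\|q_0\|_{D_1}\le\theta\|q_0\|_{D_2}$. Since $\|\nabla^2\varphi\|_{D_2}=\|\Delta\varphi\|_{D_2}$ and $\mathbf b$ is Lipschitz,
$$
\|q\|_{D_1}\lesssim\|\mathbf f\|_{-1,D_2}+\|g\|_{-1,D_2}+\|\mathbf u\cdot\nabla\mathbf b\|_{-1,D_2}+\theta\|q\|_{D_2}.\tag{3}
$$

*Small disks.* Require $\mathbf u$ to have mean zero on $D_2$. The third term in (3) is then $\lesssim r\|\mathbf u\|_{D_2}\lesssim r^2\|\nabla\mathbf u\|_{D_2}$, which proves (2).

*Flat disks that are not slow.* Put $\Xi=\sqrt{\beta\varrho/\tau}>1$. We show that, under $O(\Xi)$ conditions,
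$$
\|\mathbf u\cdot\nabla\mathbf b\|_{-1,D_2}\lesssim\theta\big(\|\mathbf b\cdot\nabla\mathbf u\|_{-1,D_7}+\beta r\,\Xi^{-2}\|\nabla\mathbf u\|_{D_7}\big).\tag{4}
$$
This suffices, because $\|\mathbf b\cdot\nabla\mathbf u\|_{-1,D_7}\le\|\mathbf f\|_{-1,D_7}+\|q\|_{D_7}$.

Inequality (4) is invariant under rigid motions, dilations and scalings of $\mathbf b$. We may therefore take $x=0$, $r=1$, $\mathbf b(0)=(1,0)$, and $|\nabla\mathbf b|+|\nabla^2\mathbf b|\le\theta$ on $D_7$. Write $\mathbf b=(\partial_2\Psi,-\partial_1\Psi)$ with $\Psi(0)=0$, and use the coordinates $(t,y)=(x_1,\Psi)$.

For small $\theta$, this change of variables is $C^1$-close to the identity. It maps $D_2$ into $(-3,3)^2$, and the image of $D_7$ contains $\Sigma=(-4,4)^2$. Its Jacobian is $b_1$, and $\mathbf b\cdot\nabla=b_1\partial_t$. Hence each component $U$ of $\mathbf u$, viewed in the new coordinates, satisfies
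$$\|\partial_tU\|_{-1,\Sigma}\lesssim\|\mathbf b\cdot\nabla\mathbf u\|_{-1,D_7}.$$

Fix $\chi\in C_c^\infty(-4,4)$ equal to $1$ on $[-3,3]$, and expand
$$
v=\chi(y)U=\sum_{j\ge0,\ l\ge1}c_{jl}\cos\frac{j\pi(t+4)}8\,\sin\frac{l\pi(y+4)}8 .
$$
Require that $U$ have mean zero on $\Sigma$ and that $c_{0l}=0$ for $l\le\Xi$. Then
$$
\|v\|_{-1,\Sigma}^2\lesssim\sum\frac{c_{jl}^2}{j^2+l^2}
\le\sum\frac{j^2c_{jl}^2}{j^2+l^2}+\Xi^{-4}\sum_l l^2c_{0l}^2
\lesssim\|\partial_tv\|^2_{-1,\Sigma}+\Xi^{-4}\|\nabla v\|_\Sigma^2 .
$$
Since $\chi$ does not depend on $t$, we have $\|\partial_tv\|_{-1,\Sigma}\lesssim\|\partial_tU\|_{-1,\Sigma}$. Poincaré's inequality gives $\|\nabla v\|_\Sigma\lesssim\|\nabla\mathbf u\|_{D_7}$. Finally, for $\eta\in H_0^1(D_2)$,
$$\int U\,\partial_ib_k\,\eta\,dx=\int v\,\frac{\eta\,\partial_ib_k}{b_1}\,dt\,dy,$$
and the quotient has $H^1_0(\Sigma)$ norm $\lesssim\theta\|\nabla\eta\|_{D_2}$. This proves (4). ∎

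To count the conditions near the zeros of $\mathbf b$, we need an elementary estimate. It is related to the higher-order Glaeser inequalities of [9].

**Lemma 3.5.** *Let $k\in\{1,2\}$, and let $|\varphi^{(k+1)}|\lesssim1$ on an interval of length $\lesssim1$. For $t>0$ and $0<\gamma\lesssim1$, the set $\{|\varphi'|\ge\gamma,\ |\varphi|\le t\gamma\}$ has measure $\lesssim t\gamma^{-1/k}$.*

*Proof.* Cut the interval into $O(\gamma^{-1/k})$ pieces, on each of which $\varphi'$ is within $\gamma/4$ of an affine function $\lambda$. In one piece, our set lies in $\{|\lambda|\ge3\gamma/4\}$, which consists of at most two intervals. On each of them $|\varphi'|\ge\gamma/2$, so each contributes at most $4t$. ∎

**Lemma 3.6.** *For $0<\tau\le r_0^2$, there is a subspace of $\mathbf V\times Q$ on which*
$$
\|q\|\lesssim\|\mathbf b\cdot\nabla\mathbf u+\nabla q\|_{-1}+\|\operatorname{div}\mathbf u\|_{-1}+\tau\|\nabla\mathbf u\|.\tag{5}
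$$
*Its codimension is $\lesssim\tau^{-1}$ for a Lipschitz wind, and $\lesssim\tau^{-1/2}\log^2(1/\tau)$ for a smooth no-slip wind.*

*Proof.* Suppose that $\varrho:\overline\Omega\to[\tau,r_0]$ is 1-Lipschitz and that every disk $D(x,\varrho(x))$ is slow, small or flat. We use a Whitney-type covering. Choose a maximal family of points $x_i\in\overline\Omega$, with $\varrho_i=\varrho(x_i)$, for which the *inner disks* $D(x_i,\varrho_i/(4\Lambda))$ are disjoint. Let $D_i^\pm$ be the sets associated with $D(x_i,\varrho_i)$.

By maximality, every $x\in\Omega$ satisfies $|x-x_i|\le2\varrho_i/(4\Lambda-1)$ for some $i$, so the sets $D_i^-$ cover $\Omega$. If $x\in D_i^+$, then $\varrho_i\asymp\varrho(x)$. Comparing areas shows that the overlap of the sets $D_i^+$ is bounded in terms of $\Lambda$. Testing a functional $f$ with the sum of its Riesz representatives in the spaces $H_0^1(D_i^+)$ then gives
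$$\sum_i\|f\|^2_{-1,D_i^+}\lesssim\|f\|^2_{-1}.$$
Square (2), sum over $i$, and fix $\theta$ small enough to absorb the last term. This yields (5). It remains to choose $\varrho$ and count the conditions.

*Lipschitz winds.* Take $\varrho(x)=\max\{\tau,\min\{\operatorname{dist}(x,\partial\Omega),\sqrt\tau\}\}$. Every disk is slow or small. There are $O(1/\tau)$ disks of radius $\sqrt\tau$. Any other disk with $r\le\varrho_i<2r$ is centered within $2r$ of $\partial\Omega$, so there are $O(1/r)$ of them. Summing over dyadic $r\ge\tau$ gives $O(1/\tau)$ conditions.

*Smooth no-slip winds.* Let $\varrho(x)$ be the largest radius, at most $r_0$, for which the open disk about $x$ is slow or flat. Then $\varrho\ge\tau$. Both properties pass to subdisks, so $\varrho$ is 1-Lipschitz. The $O(1)$ disks of radius $r_0$ cost $O(\tau^{-1/2})$ conditions. Sort the others into $O(\log(1/\tau))$ groups with $r\le\varrho_i<2r$, and fix one group. Put
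$$
\beta_i=\sup_{D(x_i,2\varrho_i)}|\mathbf b|,\qquad \mu(x)=\max\{r|\nabla\mathbf b(x)|,\ r^2|\nabla^2\mathbf b(x)|,\ r^3\}.
$$
The doubled disk $D(x_i,2\varrho_i)$ is not slow, so the $i$th disk costs $O(\sqrt{\beta_ir/\tau})$ conditions. The doubled disk is not flat either, so Taylor's theorem gives $|\mathbf b(x)|\le\beta_i\le C\mu(x)$ at each of its points. Integrating over the disjoint inner disks, we bound the cost of the group by a constant times
$$
\tau^{-1/2}r^{-3/2}\int_{\{|\mathbf b|\le C\mu\}}\sqrt\mu\,dx,\tag{6}
$$
where the integral is restricted to a fixed large square. We split it according to which term defines $\mu$.

- The part where $\mu=r^3$ contributes $O(r^{3/2})$.
- Where $\mu=r|\nabla\mathbf b|$ and $\gamma\le|\nabla\mathbf b|<2\gamma$, we have $r^2\lesssim\gamma\lesssim1$ and $|\mathbf b|\lesssim r\gamma$. Apply Lemma 3.5 with $k=2$ to the components of $\mathbf b$ along coordinate lines. This set has area $O(r\gamma^{-1/2})$, so each dyadic $\gamma$ contributes $O(r^{3/2})$.
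- Where $\mu=r^2|\nabla^2\mathbf b|$ and $\gamma\le|\nabla^2\mathbf b|<2\gamma$, we have $r\lesssim\gamma\lesssim1$ and $|\nabla\mathbf b|\lesssim r\gamma$. Apply Lemma 3.5 with $k=1$ to the entries of $\nabla\mathbf b$. This set has area $O(r/\gamma)$, and the contributions $O(r^2\gamma^{-1/2})$ sum to $O(r^{3/2})$.

Thus (6) is $O(\tau^{-1/2}\log(1/\tau))$. Summing over the groups completes the proof. ∎

### 3.3 Upper Bounds

For $q\in Q_h$, let $\mathbf u\in\mathbf V_h$ solve
$$
(\nabla\mathbf u,\nabla\mathbf v)+R(\mathbf b\cdot\nabla\mathbf u,\mathbf v)=(q,\operatorname{div}\mathbf v)\qquad\forall\,\mathbf v\in\mathbf V_h.\tag{7}
$$
Let $\mathcal S_hq$ be the $L^2$ projection of $\operatorname{div}\mathbf u$ onto $Q_h$. The matrix of $\mathcal S_h$ is $M_p^{-1}BF^{-1}B^T$. Therefore
$$
\|\nabla\mathbf u\|^2=(q,\mathcal S_hq)=(Tq,q)_{H_2},\qquad \|Tq\|_{H_2}\asymp\|\mathcal S_hq\|.\tag{8}
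$$

**Lemma 3.7.** *We have $\|I-T/\kappa\|_{H_2}\le1$.*

*Proof.* By (8), $\|Tq\|_{H_2}^2\le\kappa\|\mathcal S_hq\|^2\le\kappa\|\nabla\mathbf u\|^2=\kappa(Tq,q)_{H_2}$. Now expand $\|q-Tq/\kappa\|_{H_2}^2$. ∎

**Lemma 3.8.** *Put $\tau_j=1/j$ for a Lipschitz wind and $\tau_j=j^{-2}\log^4(3j)$ for a smooth no-slip wind. The singular values $\sigma_1\le\sigma_2\le\cdots$ of $T$ satisfy*
$$\sigma_j^{-1}\lesssim1+Rj^{-1/2}+R^2(h+\tau_j)^2 .$$

*Proof.* For $\mathbf v\in\mathbf V$, equation (7) and Assumption 3.2 give
$$\langle R\,\mathbf b\cdot\nabla\mathbf u+\nabla q,\mathbf v\rangle=R(\mathbf b\cdot\nabla\mathbf u,\mathbf v-I_h\mathbf v)-(\nabla\mathbf u,\nabla I_h\mathbf v).$$
Moreover, $\operatorname{div}\mathbf u-\mathcal S_hq$ is orthogonal to $Q_h$ and to constants. Hence
$$
\|R\,\mathbf b\cdot\nabla\mathbf u+\nabla q\|_{-1}\lesssim(1+Rh)\|\nabla\mathbf u\|,\qquad
\|\operatorname{div}\mathbf u-\mathcal S_hq\|_{-1}\lesssim h\|\nabla\mathbf u\|.\tag{9}
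$$
The Nečas inequality on $\Omega$ now gives $\|q\|\lesssim R\|\nabla\mathbf u\|$, and (8) gives $\sigma_1^{-1}\lesssim R^2$. This settles all $j$ below any fixed bound.

For larger $j$, apply Lemma 3.6 to the pair $(R\mathbf u,q)$ with $\tau=C\tau_j$. If the constant $C$ is large, this imposes at most $j/3$ linear conditions on $q$. Require also that $\mathcal S_hq$ be orthogonal to the first $\lfloor j/3\rfloor$ Dirichlet eigenfunctions of $-\Delta$. The $i$th eigenvalue is $\gtrsim i$, so $\|\mathcal S_hq\|_{-1}\lesssim j^{-1/2}\|\mathcal S_hq\|$. By (5), (8) and (9),
$$
\|q\|\lesssim(1+Rh+R\tau_j)\,\|q\|^{1/2}\|\mathcal S_hq\|^{1/2}+Rj^{-1/2}\|\mathcal S_hq\|
$$
on a subspace of codimension less than $j$. Young's inequality and the min-max principle finish the proof. ∎

**Theorem 3.9.** *Let Assumption 3.2 hold, and use any of the preconditioners (1), on the left in the $H$-norm or on the right in the $H^{-1}$-norm. For all $R\ge3$, all $h$, and all $\epsilon\in(0,1)$,*
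$$
m(\epsilon)\lesssim
\begin{cases}
(R\log R)^{8/7}+R^{6/7}\log(1/\epsilon)&\text{for a smooth no-slip wind},\\[2pt]
R^{4/3}+R^{2/3}\log(1/\epsilon)&\text{for a Lipschitz wind}.
\end{cases}
$$

*Proof.* In the first case take $n=\lceil(R\log^8R)^{2/7}\rceil$ and $m_*=(R\log R)^{8/7}$. In the second take $n=\lceil R^{2/3}\rceil$ and $m_*=R^{4/3}$. With $\Theta=R/\sqrt n$, in both cases
$$
n\Theta\asymp\tau_n^{-2}\asymp m_*,\qquad R^2\tau_n^2\asymp\Theta\gtrsim1 .
$$

If $h>\tau_n$, then $\dim Q_h\lesssim m_*$. Since $\mathcal E_j(T\oplus T)=0$ for $j\ge\dim Q_h$, the claim follows from Lemma 3.3.

Now let $h\le\tau_n$. For $j\le n$ we have $\tau_j\le(n/j)^2\tau_n$. Lemma 3.8 and the monotonicity of $\sigma_j$ therefore give
$$\sigma_j^{-1}\lesssim\Theta\max\{1,n/j\}^4\qquad\text{for all }j.$$
The same bound, with a larger constant, holds for $T\oplus T$. Note that $\prod_{j\le n}(n/j)^4\le e^{4n}$. By Lemma 3.7 and Theorem 2.2(i), there is an integer $\ell\lesssim\Theta$ such that
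$$\mathcal E_{\ell k}(T\oplus T)\le e^{-k}\qquad\text{for all }k\ge n.$$
(If $k$ exceeds the order of the matrix, the left side is zero.) Lemma 3.3 gives $m(\epsilon)\lesssim\Theta\,(n+\log(1/\epsilon))$, as required. ∎

**Remark 3.1.** In a Picard iteration the wind is itself a finite element function $\mathbf b_h$. Theorem 3.9 remains valid if $N$ comes from the skew-symmetrized convection form of a field with $\|\mathbf b_h-\mathbf b\|_{L^4}\lesssim h$. The form then changes by $O(h\|\nabla\mathbf u\|\|\nabla\mathbf v\|)$, so (8) and (9) still hold.

## 4. Vortices That Attain the Exponents

A vortex produces two families of small approximate eigenvalues, one real and one nearly imaginary. We first show that a polynomial of low degree cannot be small on both.

### 4.1 A Polynomial Lower Bound

We use Lagrange interpolation at the origin, as is standard for normal matrices [13].

**Lemma 4.1.** *Let $1\le k<n$ and $0\le a_j\le3$. Let $\mathcal W$ consist of the $2n$ numbers*
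$$
\frac{48nk}{j^2}\quad(1\le j\le2k),\qquad\qquad a_j\pm it_j,\quad t_j=\frac{6n}j\quad(k<j\le n).
$$
*Then $\sum_{w\in\mathcal W}|p(1/w)|\ge1/2$ for every $p\in\mathbf P_{2n-1}$.*

*Proof.* Interpolation gives
$$1=\sum_{w\in\mathcal W}p(1/w)\prod_{w'\ne w}\frac w{w-w'},$$
so it suffices to bound the modulus of each product by $2$. We use, for $1\le j\le d$,
$$
\prod_{l\le d,\ l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2\,(d!)^2}{(d-j)!\,(d+j)!}=2\prod_{i=1}^j\Big(1-\frac j{d+i}\Big)\le2e^{-j^2/(2d)}.\tag{10}
$$

Let $w=48nk/j^2$, which is at least $12$. By (10), the other real numbers contribute at most $2e^{-j^2/(4k)}$. Each nonreal number contributes at most $w/(w-3)\le e^{6/w}$, so together they contribute at most $e^{12n/w}=e^{j^2/(4k)}$.

Let $w=a_j\pm it_j$, so that $|w|\le2t_j$. Its conjugate contributes at most $1$. The conjugate pair with index $l\ne j$ contributes at most
$$\frac{|w|^2}{|t_j^2-t_l^2|}\le\Big(1+\frac{j^2}{4n^2}\Big)\frac{l^2}{|l^2-j^2|}.$$
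By (10), all these pairs contribute at most
$$e^{j^2/(4n)}\cdot2e^{-j^2/(2n)}\prod_{l\le k}\frac{j^2}{l^2}\le\frac{2j^{2k}}{(k!)^2}.$$
For real $w'$ we have $|w-w'|\ge w'/2$, so the real numbers contribute at most $((2k)!)^2/(2kj)^{2k}$. The product of the last two bounds is at most $2$, because $(2k)!/k!\le(2k)^k$. ∎

### 4.2 Approximate Eigenfunctions

Define $\mathcal S:Q\to Q$ by $\mathcal Sq=\operatorname{div}\mathbf u$, where $\mathbf u$ solves (7) in $\mathbf V$. We extend operators complex-linearly, and take inner products to be linear in the first argument.

Suppose that $\mathbf b(x)=Jx$ on a disk $D\subset\Omega$ centered at the origin, where $J$ is a rotation by $\pm\pi/2$. Put $\mathcal L=-\Delta+R\,\mathbf b\cdot\nabla$.

**Lemma 4.2.** *If $f\in C_c^\infty(D)$ has mean zero and $q=(\mathcal L^2+R^2)f$, then*
$$\mathcal Sq=-\Delta\mathcal Lf,\qquad \operatorname{Re}(q,\mathcal Sq)=\|\mathcal Sq\|^2+R^2\|\Delta f\|^2.$$

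*Proof.* On $D$ we have $\mathcal L\nabla f=\nabla\mathcal Lf+RJ\nabla f$. Hence the compactly supported field $\mathbf u=RJ\nabla f-\nabla\mathcal Lf$ satisfies $\mathcal L\mathbf u+\nabla q=0$. Its divergence is $-\Delta\mathcal Lf$, and its curl is $\pm R\Delta f$. Finally,
$$\operatorname{Re}(q,\mathcal Sq)=\|\nabla\mathbf u\|^2=\|\operatorname{div}\mathbf u\|^2+\|\operatorname{curl}\mathbf u\|^2.\qquad∎$$

For a fixed radial $f$, the lemma reads $\mathcal S(\Delta^2+R^2)f=\Delta^2f$. Thus $\|\mathcal S^{-1}\|\gtrsim R^2$, and the classical estimate of the distance from the FOV to the origin cannot be improved.

**Lemma 4.3.** *Fix $r_*>0$, and let $\Gamma$ be sufficiently large. In each of the following cases there is $q\ne0$, of mean zero, such that $q$ and $\mathcal Sq$ are supported in the indicated set and*
$$\|w\mathcal Sq-q\|\le C\Gamma^{-1}\|q\|.\tag{11}$$
*The constant $C$ and the threshold for $\Gamma$ depend only on $r_*$ and $\Omega$.*

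*(a) The number $w\ge2$ is given, $\xi=(R^2/(w-1))^{1/4}$, and the set is an annulus $\{r_1<|x|<r_1+\Gamma/\xi\}\subset D$ with $r_1\ge\Gamma/\xi$. Here $q$ is real.*

*(b) The number $t$ with $1\le t\le Rr_*/\Gamma^2$ is given, and the set is a disk $D(x_1,\Gamma t/(Rr_*))\subset D$ with $|x_1|\ge r_*$. Here $w$ and $q$ can be chosen so that*
$$\operatorname{Im}w=t,\qquad0\le\operatorname{Re}w\le3,\qquad(w\mathcal Sq,q)\in\mathbb R,\qquad|(q,\bar q)|\le\tfrac12\|q\|^2.$$

*Proof.* In both cases we apply Lemma 4.2 to $f=-\xi^{-2}\Delta f_0$ for a suitable $f_0$.

(a) Fix a nonzero real $\chi\in C_c^\infty(0,1)$, and take $f_0=\chi(\xi(|x|-r_1)/\Gamma)\cos(\xi|x|)$. On radial functions $\mathcal L=-\Delta$. In the variable $y=\xi|x|\ge\Gamma$ we have $\xi^{-2}\Delta=\partial_y^2+y^{-1}\partial_y$. Hence, pointwise on the annulus,
$$q=(\xi^4+R^2)\big(f_0+O(\Gamma^{-1})\big),\qquad\mathcal Sq=\xi^4\big(f_0+O(\Gamma^{-1})\big).$$
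Now $w\xi^4=\xi^4+R^2$, and $\|f_0\|^2$ is comparable to the area of the annulus. This gives (11).

(b) Put $\xi=R|x_1|/t\ge\Gamma^2$, $\mathbf e=Jx_1/|x_1|$, and $\lambda=\xi^2+iR|x_1|\xi=\xi^2(1+it)$. Fix a nonzero real $\chi\in C_c^\infty(D(0,1))$, and take
$$f_0=\chi(y)e^{i\xi\mathbf e\cdot x},\qquad y=\xi(x-x_1)/\Gamma.$$
Direct computation gives
$$
e^{-i\xi\mathbf e\cdot x}\mathcal L\,e^{i\xi\mathbf e\cdot x}-\lambda=-\Delta-2i\xi\,\mathbf e\cdot\nabla+R\,\mathbf b\cdot\nabla+iR\xi\,\mathbf e\cdot J(x-x_1).
$$
In the variable $y$, the coefficients on the right and their derivatives are $O(\xi^2/\Gamma+R\xi/\Gamma+R\Gamma)$, which is $O(|\lambda|/\Gamma)$. The same computation with $R=0$ applies to $-\Delta$. Also $R\lesssim|\lambda|/\xi$. Therefore
$$
q=\lambda^2\big(f_0+O(\Gamma^{-1})\big),\qquad \mathcal Sq=\xi^2\lambda\big(f_0+O(\Gamma^{-1})\big),\qquad R\|\Delta f\|\le\|\mathcal Sq\|,
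$$
where the error terms are supported in $|y|<1$. Integration by parts gives $\int f_0^2=O(\Gamma^{-1})\|f_0\|^2$, which proves the bound on $(q,\bar q)$.

The number $\hat w=(q,\mathcal Sq)/\|\mathcal Sq\|^2$ equals $(1+it)(1+O(\Gamma^{-1}))$. It satisfies $(\hat w\mathcal Sq,q)>0$, and $1\le\operatorname{Re}\hat w\le2$ by Lemma 4.2. Its real multiple $w=\hat w\,t/\operatorname{Im}\hat w$ has all the required properties. ∎

### 4.3 Lower Bounds

We say that a wind has a *rigid core* if it equals $\alpha J(x-x_0)$, with $\alpha>0$, on some disk in $\Omega$ centered at $x_0$. A radial cutoff gives such winds in $C_c^\infty(\Omega)^2$ for every $\Omega$.

**Theorem 4.4.** *Let $0<\delta\le1/2$, and let the spaces satisfy items 1–3 of Assumption 3.2. Consider either of the following cases:*

*(i) $\mathbf b$ is any Lipschitz wind with a rigid core, and $m_*=R^{8/7}$;*

*(ii) $\mathbf b$ is the compactly supported Lipschitz wind constructed below, which depends only on $\Omega$, and $m_*=(R/\log R)^{4/3}$.*

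*There are $c,R_0>0$, depending on $\delta$, with the following property. For every $R\ge R_0$ and every sufficiently small $h$ (depending on $R$), there is a symmetric $H_2$ with*
$$(1-\delta)M_p\le H_2\le(1+\delta)M_p$$
*such that all the methods of Theorem 3.9 satisfy*
$$m(\nu^2)\ge c\,m_*,\qquad m(1/2)\ge c\,m_*/\log R.$$

*Proof.* Only the product $R\mathbf b$ matters. We may thus assume that $\mathbf b=Jx$ on $D(0,4r_*)\subset\Omega$; the wind in (ii) will also have this property. We choose $\Gamma$ large, then $c_1$ small, then $R$ large. Apply Lemma 4.1 with
$$
k=\begin{cases}\lfloor R^{2/7}\rfloor&\text{in case (i)},\\ \lfloor(R/\log^4R)^{2/3}\rfloor&\text{in case (ii)},\end{cases}
\qquad n=\lfloor c_1R\sqrt k\rfloor .
$$
In both cases $n$ is comparable to $c_1m_*$.

*Step 1: disjoint supports.* A finite or countable family of squares fits disjointly into any square with at least four times their total area. To see this, round the sides up to dyadic fractions of the large side, and place the squares in decreasing order.

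For the nonreal points of $\mathcal W$, use Lemma 4.3(b) with $t=t_j$, and let it determine $a_j$. Its hypothesis on $t$ holds because $t_j\ge6$ and $R/t_j\ge\sqrt k/(6c_1)$. The required disks have total area
$$\lesssim\sum_{j>k}\frac{\Gamma^2n^2}{R^2j^2}\le\Gamma^2c_1^2 .$$
They therefore fit disjointly into $2r_*<|x|<4r_*$.

For the real point with index $j\le2k$, use Lemma 4.3(a). It needs an annulus of width at most
$$d_j=\Gamma(48nk/R^2)^{1/4}j^{-1/2}.$$
In case (i), $\sum_{j\le2k}d_j\lesssim\Gamma(nk^3/R^2)^{1/4}\le\Gamma c_1^{1/4}$. Hence the annuli fit disjointly into $r_*<|x|<2r_*$.

In case (ii), start from one compactly supported vortex with a rigid core. In a closed square in $\Omega$ away from its support, pack disjoint disks $D(z_j,2\ell_j)$, $j\ge1$, with
$$\ell_j=\frac{c_2}{\sqrt j\,\log(j+1)}.$$
This is possible for small $c_2$, since $\sum\ell_j^2\lesssim c_2^2$. On the $j$th disk set $\mathbf b=\chi(|x-z_j|/\ell_j)J(x-z_j)$, where $\chi$ is smooth, equals $1$ on $[0,1]$, and vanishes on $[3/2,\infty)$. The resulting wind is Lipschitz and divergence-free. Since $d_j\lesssim\Gamma c_1^{1/4}/(\sqrt j\log R)$, we have $2d_j\le\ell_j$ for $j\le2k$. Thus the $j$th annulus fits into the core of the $j$th vortex.

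In either case we obtain unit vectors $q_w$, $w\in\mathcal W$, that satisfy (11), with $q_{\bar w}=\bar q_w$. The supporting sets of $q_w$ and $q_{w'}$ are disjoint unless $w'\in\{w,\bar w\}$. The Gram matrix of these vectors has its eigenvalues in $[1/2,3/2]$.

*Step 2: the pressure block.* Let $\Pi$ be the orthogonal projection onto the span of the $q_w$. Define $Zq_w=w\mathcal Sq_w-q_w$, and put $Z=0$ on the orthogonal complement. Both $\Pi$ and $Z$ commute with complex conjugation. By (11) and the disjointness of the supports, $\|Z\|\lesssim\Gamma^{-1}$.

The operator $\Pi Z$ is self-adjoint. Indeed, $(Zq_w,q_w)$ is real, $(Zq_{\bar w},q_w)=\overline{(Zq_w,q_{\bar w})}$, and all other entries $(Zq_w,q_{w'})$ vanish. Consequently
$$\mathcal H=I+Z+Z^*(I-\Pi)$$
is real and self-adjoint, and $\mathcal Hq_w=w\mathcal Sq_w$. We choose $\Gamma$ so that $\|\mathcal H-I\|\le2\|Z\|\le\delta$.

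The operator $\mathcal T=\mathcal H^{-1}\mathcal S$ has the exact eigenpairs $(1/w,q_w)$. The vector $q=\sum_wq_w$ is real, and $\|q\|^2\le3n$. By Lemma 4.1, every $p\in\mathbf P_{2n-1}$ satisfies
$$
\|p(\mathcal T)q\|^2\ge\frac12\sum_w|p(1/w)|^2\ge\frac1{16n}\ge\frac{\|q\|^2}{48n^2}.\tag{12}
$$

*Step 3: discretization.* Let $H_2$ be the matrix of the form $(\mathcal H\cdot,\cdot)$ on $Q_h$. It satisfies the stated bounds. Let $q_h$ be the projection of $q$ onto $Q_h$. Céa's lemma, applied to (7) and to $\mathcal H$, shows by induction that $T^iq_h\to\mathcal T^iq$ as $h\to0$, for each $i$.

The vectors $\mathcal Tq,\dots,\mathcal T^{2n-1}q$ are linearly independent, because the $2n$ eigenvalues are distinct and nonzero. Hence the distance from $q_h$ to the span of $Tq_h,\dots,T^{2n-1}q_h$ converges to its continuous counterpart. For small $h$, inequality (12) and Lemma 3.3 give
$$\mathcal E_{2n-1}(A)\gtrsim\mathcal E_{2n-1}(T)\gtrsim1/n .$$
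Since $n\le R^{4/3}$, this lower bound exceeds $\nu^2$ for large $R$. Thus $m(\nu^2)\ge2n$. Finally, restarting shows that $\mathcal E_{i+j}\le\mathcal E_i\mathcal E_j$, so $m(\nu^2)\le\lceil2\log_2(1/\nu)\rceil\,m(1/2)$. ∎

## 5. Concluding Remarks

For planar flow and the class of preconditioners (1), the worst-case exponent of $1/\nu$ is $8/7$ for smooth no-slip winds and $4/3$ for Lipschitz winds. The Schur complement can have singular values of order $\nu^2$, but it has few of them, and Theorem 2.2 turns this into an iteration bound without any control of eigenvectors. The factor $\nu^{-1/7}$ changes by less than a factor of two over two decades of $\nu$, so the smooth exponent is compatible with the roughly linear growth seen in practice.

Several questions remain open. Logarithmic gaps separate the upper and lower bounds. The lower bounds use a perturbation of the mass matrix, and the choice $H_2=M_p$, or a particular wind, may give faster convergence. For smooth winds that do not vanish on the boundary, such as those of driven cavities, we have proved only the exponent $4/3$. Inexact solves with $F$ and three-dimensional flows are not covered.
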